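\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\comp}{\operatorname{Comp}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{regcond}{Condition}

\begin{document}

\title{Sharp remainders and exponentially accurate asymptotics for the parametric complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The parametric complexity is the penalty that the minimum description length principle attaches to a statistical model. Dowty expanded it in powers of $1/n$, where $n$ is the sample size, for exponential families satisfying Cram\'er's condition and for smooth compact parameter sets. This paper bounds the remainder of that expansion from above and below for every exponential family, in every dimension. The bounds give a necessary and sufficient condition for each order of accuracy, and they identify the families for which the whole expansion is valid. Cram\'er's condition is shown to be equivalent to a much stronger property: the series truncated after a number of terms proportional to $n$ has exponentially small error. The same accuracy holds for arbitrary Borel subsets of a compact set if and only if some sum of observations has a non-singular distribution. We also obtain exponential accuracy for logistic regression with a random design.
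\end{abstract}

\section{Introduction}
\label{S:intro}

The minimum description length (MDL) principle compares statistical models by the lengths of the codes that they assign to the data \cite{Grunwald}. Among the codes for a given model, Shtarkov's normalized maximum likelihood code has the least worst-case regret \cite{Shtarkov}, and this regret is called the parametric complexity. It is often infinite, so one usually keeps only those data $x^n$ whose maximum likelihood estimate $\hat\xi(x^n)$ lies in a set $K$ contained in a compact part of the parameter space $\Xi\subseteq\R^d$. This gives
\[
\comp(K)=\log\int_{\{\hat\xi(x^n)\in K\}}p_n(x^n,\hat\xi(x^n))\,d\mu_n(x^n),
\]
where $p_n$ is the likelihood with respect to a measure $\mu_n$.

Following work of Clarke and Barron \cite{ClarkeBarron}, Rissanen \cite{Rissanen} evaluated $\comp(K)$ to within $o(1)$ in terms of the Fisher information volume $\pi_\Xi(K)$. For independent and identically distributed (IID) data from an exponential family, Dowty \cite{Dowty} refined Rissanen's formula, which is the case $s=0$, to
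\begin{equation}
\label{E:expansion}
\comp(K)=\frac d2\log\frac n{2\pi}+\log\int_K\sum_{j=0}^sF_j(\xi)n^{-j}\,d\pi_\Xi(\xi)+o(n^{-s})
\end{equation}
for each fixed integer $s\ge0$, with functions $F_j$ built from cumulants. He assumed that $K$ is compact with smooth boundary and that the characteristic functions $\varphi_\xi$ of the family satisfy Cram\'er's condition, which excludes all discrete data.

A full expansion was already known for the multinomial model on its whole simplex \cite{Szpankowski}. Other work has treated non-exponential families to within $o(1)$ \cite{TakeuchiBarron}, a curvature correction of order $1/n$ \cite{Mera}, Fourier representations of the complexity \cite{SuzukiYamanishi}, and the leading terms for logistic and related regressions \cite{JSS,DJS}. To our knowledge, the literature does not determine when (\ref{E:expansion}) is true, or how accurate it can be made.

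We answer these questions in terms of one sequence. Let $\tau_n$ be the smallest length $|t|\ge1$ of a frequency at which $|\varphi_\xi(t)|^2\ge1-1/n$, where $\xi$ ranges over a compact set. Let $\Delta_{n,s}$ be the worst remainder over sets $K$, normalized by the size of the boundary of $K$. Our main result, stated precisely in Theorem \ref{T:main}, is that every exponential family satisfies
\begin{equation}
\label{E:intro}
\frac{c}{n\,\tau_{Mn}}\le\Delta_{n,s}\le\frac{C}{n^{s+1}}\max_{1\le m\le n}\frac{m^s}{\tau_m}
\end{equation}
for large $n$, where $c$, $C$ and $M$ are constants. No logarithmic factor is lost between the two sides. In particular, for $s\ge2$, (\ref{E:expansion}) holds uniformly in $K$ if and only if
\[
|t|\,(1-|\varphi_\xi(t)|^2)^{s-1}\to\infty\quad\text{as }|t|\to\infty,
\]
locally uniformly in $\xi$. It holds for all $s$ and each smooth $K$ if and only if $1-|\varphi_\xi(t)|^2$ is eventually larger than every negative power of $|t|$. Some discrete families, such as the zeta distributions, have this property.

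Under the hypotheses of \cite{Dowty} we obtain a stronger conclusion. The remainder is at most $C^{s+1}(s+1)!\,n^{-s-1}$ for all $s$ and $n$ at once, so the choice $s=\lfloor\eps n\rfloor$ replaces the error in (\ref{E:expansion}) by $O(e^{-cn})$. Conversely, this accuracy, uniformly in $K$, forces Cram\'er's condition.

The nearest results of this kind concern the central limit theorem. Esseen \cite{Esseen} separated the lattice and non-lattice cases, and Angst and Poly \cite{AngstPoly} obtained Edgeworth expansions from polynomial lower bounds on $1-|\varphi|$. In one dimension, Bobkov \cite{Bobkov} showed that such bounds are equivalent to polynomial error rates up to logarithmic factors, and Dolgopyat and Fernando \cite{DF} studied the error for typical distributions with finitely many atoms. The form of our criterion comes from this line of work. However, $\comp(K)$ collects contributions from about $n^{d/2}$ small regions, each governed by a different distribution. For the upper bound in (\ref{E:intro}) their errors must be shown to cancel in the interior of $K$, and for the lower bound they must be made to add up along its boundary.

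Section \ref{S:defns} fixes the notation and lists the conditions to be characterized. Section \ref{S:order} gives the order of the remainder, and Section \ref{S:exp} treats exponential accuracy. Section \ref{S:examples} works through examples, Section \ref{S:logistic} turns to logistic regression, and Section \ref{S:summary} is a summary. The proofs are in Appendix \ref{S:proofs}. Two classical tools are derived in Appendix \ref{S:tools}.

\section{Definitions and regularity conditions}
\label{S:defns}

Let $\mu$ be a $\sigma$-finite measure on $\R^d$ which is not concentrated on an affine hyperplane. Put $\psi(\theta)=\log\int e^{\theta\cdot x}d\mu(x)$, and suppose that the interior $\Theta$ of $\{\psi<\infty\}$ is not empty. The model consists of the distributions $e^{\theta\cdot x-\psi(\theta)}\mu$ for $\theta\in\Theta$.

Both sides of (\ref{E:expansion}) are invariant under reparameterisation, so we use the expectation parameter $\xi=\nabla\psi(\theta)$. The map $\nabla\psi$ is a real-analytic diffeomorphism from $\Theta$ onto an open set $\Xi$ \cite{BN}, and we write $\theta(\xi)$ for its inverse. Let $P_\xi$ be the distribution with mean $\xi$, let $\Sigma_\xi$ be its covariance matrix, and let $\varphi_\xi(t)=\E_\xi e^{it\cdot X}$. Then $d\pi_\Xi=(\det\Sigma_\xi)^{-1/2}d\lambda$, where $\lambda$ is Lebesgue measure. The maximum likelihood estimate exists in $\Xi$ exactly when the sample mean $\bar X$ lies in $\Xi$, and it is then equal to $\bar X$.

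The normalized complexity $\nu_n(K)=(2\pi/n)^{d/2}e^{\comp(K)}$ is a Borel measure on $\Xi$. Let $D(z,\xi)$ be the Kullback--Leibler divergence of $P_z$ from $P_\xi$. The likelihood at $\xi$ is $e^{-nD(\bar X,\xi)}$ times the maximized likelihood, so
\begin{equation}
\label{E:identity}
P_\xi(\bar X\in Z)=\Big(\frac n{2\pi}\Big)^{d/2}\int_Ze^{-nD(z,\xi)}\,d\nu_n(z)
\end{equation}
for Borel sets $Z\subseteq\Xi$. In particular, $\nu_n$ is finite on compact sets. We study the signed measure
\[
R_{n,s}(K)=\nu_n(K)-\int_K\sum_{j=0}^sF_j(\xi)n^{-j}\,d\pi_\Xi(\xi).
\]
Here $F_0=1$, and the other $F_j$, which are those of \cite{Dowty}, are defined in (\ref{E:Fj}). When $\pi_\Xi(K)$ is bounded below and $R_{n,s}(K)\to0$, the remainder in (\ref{E:expansion}) is comparable to $R_{n,s}(K)$.

Write $N(Z,\eps)$ for the closed $\eps$-neighbourhood of a set $Z$. We measure the boundary of a non-empty bounded set $K$ by
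\[
b(K)=\sup_{0<\eps\le1}\eps^{-1}\lambda(N(\partial K,\eps)).
\]
This is at least the volume of the unit ball. It is finite for convex sets, for Lipschitz domains, and for \emph{smooth sets}, by which we mean non-empty compact $d$-manifolds with $C^\infty$ boundary in $\Xi$. Throughout, $L$ denotes a non-empty compact subset of $\Xi$, and
\[
\Delta_{n,s}(L)=\sup\{|R_{n,s}(K)|/b(K):K\subseteq L\text{ non-empty and Borel},\ b(K)<\infty\}.
\]
Finally, put $\gamma_\xi(t)=1-|\varphi_\xi(t)|^2$, $\gamma_L(t)=\min_{\xi\in L}\gamma_\xi(t)$ and
\[
\tau_n(L)=\inf\{|t|:|t|\ge1,\ \gamma_L(t)\le1/n\}\in[1,\infty].
\]
This sequence is non-decreasing, $\tau_1(L)=1$, and the infimum is attained when it is finite.

Each of the following conditions implies the next, and none depends on the choice of $\xi$ (see Section \ref{S:prelim}). They are assumed only where we say so.

\begin{regcond}
\label{C:ac}
Some convolution power of $P_\xi$ is not singular with respect to $\lambda$.
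\end{regcond}

\begin{regcond}[Cram\'er's condition]
\label{C:cramer}
$\liminf_{|t|\to\infty}\gamma_\xi(t)>0$.
\end{regcond}

\begin{regcond}
\label{C:sub}
$\log\gamma_\xi(t)=o(\log|t|)$ as $|t|\to\infty$.
\end{regcond}

\section{The order of the remainder}
\label{S:order}

In this section we make (\ref{E:intro}) precise and draw its consequences.

\begin{theorem}
\label{T:main}
Consider any exponential family and any integer $s\ge0$. Let $L^-$, $L$ and $L^+$ be non-empty compact subsets of $\Xi$, each contained in the interior of the next. There are constants $c,C>0$ and an integer $M\ge1$ such that, for all large $n$,
\[
\frac{c}{n\,\tau_{Mn}(L^-)}\le\Delta_{n,s}(L)\le\frac C{n^{s+1}}\max_{1\le m\le n}\frac{m^s}{\tau_m(L^+)}.
\]
The lower bound is realized by compact sets $K\subseteq L$ with $b(K)\le C$ and $\pi_\Xi(K)\ge c$.
\end{theorem}

\begin{proof}
See Sections \ref{S:upper} and \ref{S:lower}.
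\end{proof}

\begin{remark}
Informally, $1/(n\tau_n)$ is the finest scale on which $\nu_n$ is evenly spread. For the upper bound we average (\ref{E:identity}) over $\xi$ near $z$, an idea taken from \cite{Dowty}, but we use a band-limited kernel and do not rely on the estimates of that paper. For the lower bound we show that a frequency $t$ with $\gamma_\xi(t)$ much smaller than $1/n$ produces slightly curved slabs, of thickness about $1/(n|t|)$, which $\nu_n$ almost misses.
\end{remark}

\begin{corollary}
\label{C:rates}
The following hold, where each assertion involving $L$ is understood to be made for every $L$.
\begin{enumerate}
\item[(a)] $\Delta_{n,0}(L)=O(n^{-1})$ for every exponential family.
\item[(b)] $\Delta_{n,1}(L)=o(n^{-1})$ if and only if $|\varphi_\xi(t)|<1$ for all $t\ne0$.
\item[(c)] For $s\ge2$, $\Delta_{n,s}(L)=o(n^{-s})$ if and only if $|t|\gamma_L(t)^{s-1}\to\infty$ as $|t|\to\infty$.
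\item[(d)] For real $1<\sigma\le s+1$, $\Delta_{n,s}(L)=O(n^{-\sigma})$ if and only if $\inf_{|t|\ge1}|t|\gamma_L(t)^{\sigma-1}>0$.
\item[(e)] If $w_n>0$ and both $w_n$ and $n^s/w_n$ are eventually non-decreasing, then $\Delta_{n,s}(L)=O(1/(nw_n))$ if and only if $w_n=O(\tau_n(L))$. If also $n^s/w_n\to\infty$, the same is true with $o$ in place of $O$.
\end{enumerate}
\end{corollary}

\begin{proof}
See Section \ref{S:proof_rates}.
\end{proof}

The sets that give the lower bound in Theorem \ref{T:main} change with $n$, whereas (\ref{E:expansion}) concerns one smooth set at a time. The next theorem shows that a single smooth set is enough to detect the obstruction.

\begin{theorem}
\label{T:smooth}
Let $1<\sigma\le s+1$, and suppose that $R_{n,s}(K)=O(n^{-\sigma})$ for each smooth set $K$. Then
\[
\inf_{|t|\ge1}|t|\gamma_L(t)^{\sigma'-1}>0
\]
for every $L$ and every $1<\sigma'<\sigma$, and also for $\sigma'=\sigma$ if $\mu$ has bounded support. Consequently, (\ref{E:expansion}) holds for all $s$ and all smooth sets $K$ if and only if Condition \ref{C:sub} holds.
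\end{theorem}

\begin{proof}
See Section \ref{S:proof_smooth}.
\end{proof}

\section{Exponential accuracy}
\label{S:exp}

Under Cram\'er's condition, $\tau_n(L)=\infty$ for large $n$, so Theorem \ref{T:main} contains (\ref{E:expansion}). We now let $s$ grow with $n$.

\begin{theorem}
\label{T:cramer}
The following are equivalent.
\begin{enumerate}
\item[(a)] Condition \ref{C:cramer} holds.
\item[(b)] For every $L$ there is a constant $C$ such that
\[
\Delta_{n,s}(L)\le C^{s+1}(s+1)!\,n^{-s-1}\quad\text{for all }n\ge1\text{ and }s\ge0.
\]
\item[(c)] For every $L$ and every sufficiently small $\eps>0$, there is $c>0$ such that $\Delta_{n,\lfloor\eps n\rfloor}(L)=O(e^{-cn})$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Section \ref{S:proof_cramer}.
\end{proof}

So under Cram\'er's condition, every $K\subseteq L$ of positive volume with $b(K)<\infty$ satisfies
\begin{equation}
\label{E:expacc}
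\comp(K)=\frac d2\log\frac n{2\pi}+\log\int_K\sum_{0\le j\le\eps n}F_j(\xi)n^{-j}\,d\pi_\Xi(\xi)+O(e^{-cn}).
\end{equation}
We can also say exactly when the assumption on the boundary of $K$ may be dropped.

\begin{theorem}
\label{T:borel}
If Condition \ref{C:ac} holds, then for every $L$ there is a constant $C$ such that
\[
|R_{n,s}(K)|\le C^{s+1}(s+1)!\,n^{-s-1}
\]
for all $n\ge1$, all $s\ge0$ and all Borel sets $K\subseteq L$. If it fails, there is a compact set $K\subseteq\Xi$ of positive volume with $\comp(K)=-\infty$ for all $n$.
\end{theorem}

\begin{proof}
See Section \ref{S:proof_borel}. The decomposition used there is familiar from the central limit theorem in total variation \cite{Prokhorov}.
\end{proof}

\section{Examples}
\label{S:examples}

The exponential and spherical normal families considered in \cite{Dowty} satisfy Condition \ref{C:ac}, so for them (\ref{E:expacc}) holds for every Borel set $K\subseteq L$ of positive volume. The examples below are discrete. In each, $L$ is any compact set with non-empty interior.

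\subsection{Lattice data}

For the Bernoulli, Poisson and multinomial families, and whenever $|\varphi_\xi(t)|=1$ for some $t\ne0$, the sequence $\tau_n$ is bounded. Hence $\Delta_{n,s}(L)$ has exact order $1/n$ for every $s$. Adding terms does not improve the worst-case order of Rissanen's formula for these families.

\subsection{Finite alphabets}

Suppose that $\mu$ is supported on $d+1+r$ points, with $r\ge1$. After an affine change of co-ordinates, these are the origin, the standard basis vectors and the rows of an $r\times d$ matrix $A$. Let $\|\cdot\|$ be the distance to the nearest integer vector. Uniformly for $\xi\in L$,
\[
\gamma_\xi(2\pi t)\asymp\|t\|^2+\|At\|^2.
\]
Let $Q(\eps)$ be the least length of a non-zero $q\in\Z^d$ with $\|Aq\|\le\eps$. Rounding $t$ to an integer vector gives $cQ(Cn^{-1/2})\le\tau_n(L)\le CQ(cn^{-1/2})$ for large $n$. Put
\[
\sigma=1+\frac r{2d}
\]
and take $s\ge\sigma$. Dirichlet's theorem says that $Q(\eps)\le C\eps^{-r/d}$, so $\Delta_{n,s}(L)\ge cn^{-\sigma}$ for every $A$ and all large $n$.

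By Corollary \ref{C:rates}(e), for $a\ge0$ we have $\Delta_{n,s}(L)=O(n^{-\sigma}(\log n)^a)$ for every $L$ if and only if, for some $c>0$,
\[
\|Aq\|\ge c\,|q|^{-d/r}(\log2|q|)^{-ad/r}\quad\text{for all non-zero }q\in\Z^d.
\]
Thus the order is exactly $n^{-\sigma}$ if and only if $A$ is badly approximable. By Theorem \ref{T:smooth}, this is also the condition for every smooth set to have remainder $O(n^{-\sigma})$. For example, the family supported on $\{0,1,\sqrt2\}$ has worst-case remainder of exact order $n^{-3/2}$.

The Khintchine--Groshev theorem \cite{Sprindzuk} says that, for decreasing $\Psi$, the inequality $\|Aq\|<\Psi(|q|)$ has infinitely many solutions for almost all or almost no $A$, according as $\sum_kk^{d-1}\Psi(k)^r$ diverges or converges. So for almost every $A$, the bound $O(n^{-\sigma}(\log n)^a)$ holds precisely when $a>1/d$.

\subsection{Zeta distributions}

Let the integer $k\ge1$ have probability proportional to $k^{-\beta}$, where $\beta>1$. This is an exponential family with statistic $\log k$, and its minimax regret is studied in \cite{Merhav}. Its characteristic functions are almost periodic, so Cram\'er's condition fails. We show that Condition \ref{C:sub} holds.

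Take $\beta=2$. Keeping only the pairs of observations in $(N,2N]$ in formula (\ref{E:gamma}) below gives
\[
\gamma_\xi(t)\ge cN^{-4}\Big(N^2-\Big|\sum_{N<k\le2N}k^{it}\Big|^2\Big).
\]
Van der Corput's estimate \cite[Theorem 5.13]{Titchmarsh} says that if $j\ge2$, $J=2^{j-1}$ and $f$ is a smooth real function with $|f^{(j)}|\asymp\Lambda$ on $[N,2N]$, then
\[
\sum_{N<k\le2N}e^{2\pi if(k)}=O\big(N\Lambda^{1/(2J-2)}+N^{1-2/J}\Lambda^{-1/(2J-2)}\big).
\]
For $f(x)=(t/2\pi)\log x$ and $N=\lfloor|t|^{1/(j-1)}\rfloor$ we have $\Lambda=1/N$, so the sum is $o(N)$. Hence $\gamma_\xi(t)\ge c|t|^{-2/(j-1)}$ for large $|t|$, and $j$ is arbitrary. The expansion (\ref{E:expansion}) therefore holds to every order for this family, although the exponential accuracy of Theorem \ref{T:cramer} does not.

\section{Logistic regression}
\label{S:logistic}

Logistic regression is the motivating example of \cite{Dowty}, but the theorem there does not cover it, because the responses are discrete and not identically distributed. Given covariates $a_1,\dots,a_n\in\R^d$, let the responses $y_1,\dots,y_n\in\{0,1\}$ be independent, with log-odds $\theta\cdot a_j$. Put
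\[
\psi_n(\theta)=\frac1n\sum_{j=1}^n\log(1+e^{\theta\cdot a_j}),
\]
and let $F_{j,n}(\theta)$ be given by (\ref{E:Fj}) with $\psi_n$ in place of $\psi$. Here $\comp(K)$ is the logarithm of the sum of the maximized likelihoods over the response vectors with $\hat\theta\in K$.

\begin{theorem}
\label{T:logistic}
Let the covariates be drawn independently from a distribution with bounded support which satisfies Cram\'er's condition. Let $K\subseteq\R^d$ be compact with $b(K)<\infty$. There are constants $c,C>0$ such that, with probability at least $1-Ce^{-cn}$ over the covariates,
\[
\bigg|\Big(\frac{2\pi}n\Big)^{d/2}e^{\comp(K)}-\sum_{j=0}^sn^{-j}\int_KF_{j,n}\sqrt{\det\nabla^2\psi_n}\,d\theta\bigg|\le\frac{C^{s+1}(s+1)!}{n^{s+1}}
\]
for all $s\ge0$ simultaneously.
\end{theorem}

\begin{proof}
See Section \ref{S:proof_logistic}.
\end{proof}

The hypothesis holds for every design density with bounded support. It excludes an intercept, whose sufficient statistic takes values in a lattice.

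\section{Summary}
\label{S:summary}

For every exponential family, the worst-case remainder in (\ref{E:expansion}) is governed by $1/(n\tau_n)$, together with the first omitted term. Each of the three regularity conditions corresponds exactly to one kind of validity. Condition \ref{C:sub} characterizes validity to all orders, Cram\'er's condition characterizes exponential accuracy, and Condition \ref{C:ac} characterizes validity with no assumption on the boundary. The lower bounds concern the worst sets, and a particular set may do better. We have not identified the best exponent $c$ in (\ref{E:expacc}), nor considered sets that reach the boundary of $\Xi$.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Preliminaries}
\label{S:prelim}

The positive constants $c$ and $C$ may change from line to line. They depend on the family and on the compact sets involved, and on $s$ when $s$ is fixed. Unless we say otherwise, they do not depend on $n$, $t$, $T$ or $K$. On compact sets,
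\begin{equation}
\label{E:D}
0\le D(z,\xi)\le C|z-\xi|^2.
\end{equation}
Integrating (\ref{E:identity}) over $\xi$ and using (\ref{E:D}) shows that, for large $n$ and Borel $Z\subseteq L$,
\begin{equation}
\label{E:average}
\nu_n(Z)\le C\int_{N(Z,n^{-1/2})}P_\xi(\bar X\in Z)\,d\xi.
\end{equation}
If $X$ and $X'$ are independent observations, then
\begin{equation}
\label{E:gamma}
\gamma_\xi(t)=\E_\xi[1-\cos t\cdot(X-X')],\quad\text{so}\quad\gamma_\xi(jt)\le j^2\gamma_\xi(t)\text{ for }j\in\Z.
\end{equation}
The zeros of $\gamma_\xi$ therefore do not depend on $\xi$, and every integer multiple of a zero is a zero.

Let $0\le f\le1$ be a function of one or two observations. If $\theta(\xi)=\beta\theta(\xi')+(1-\beta)\theta''$ with $0<\beta\le1$, and if $\theta(\xi')$ and $\theta''$ lie in a fixed compact subset of $\Theta$, then H\"older's inequality gives
\begin{equation}
\label{E:holder}
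\E_\xi f\le C(\E_{\xi'}f)^\beta.
\end{equation}
We use this in two ways. First, given $\xi_0$ and $L$, a small fixed $\beta$ keeps $\theta''$ close to $\theta(\xi_0)$ and gives
\begin{equation}
\label{E:global}
\gamma_{\xi_0}(t)\le C\gamma_L(t)^\beta.
\end{equation}
Second, taking $1-\beta=C_0r$ with $C_0$ a large constant gives, for all small $r>0$,
\begin{equation}
\label{E:local}
\E_\xi f\le C(\E_{\xi_0}f)^{1-C_0r}\quad\text{if }\xi_0\in L\text{ and }|\xi-\xi_0|\le r.
\end{equation}

By (\ref{E:global}), if Condition \ref{C:cramer} or \ref{C:sub} holds for one $\xi$, then it holds uniformly on compact sets. Either condition rules out zeros of $\gamma_\xi$ other than $t=0$. Condition \ref{C:ac} does not depend on $\xi$ because the $P_\xi$ are mutually absolutely continuous, and it implies Condition \ref{C:cramer} by the Riemann--Lebesgue lemma.

\subsection{Proof of the upper bound in Theorem \ref{T:main}}
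\label{S:upper}

Choose $0<\rho\le1$ with $L'=N(L,2\rho)\subseteq L^+$, and let $\delta\le1$ be given by Lemma \ref{L:saddle} for $L'$. Put
\[
G_\xi(t)=e^{-it\cdot\xi}\varphi_\xi(t),\qquad S_n(\xi)=\Big(\frac n{2\pi}\Big)^{d/2}\int_{|t|\le\delta}G_\xi(t)^n\,dt.
\]
Lemma \ref{L:saddle} expands $S_n$, so our task is to compare $\nu_n(K)$ with $\int_KS_n\,d\lambda$.

Fix an even Schwartz probability density $k$ which is positive on the closed unit ball and whose characteristic function $\hat k$ is supported in that ball. For instance, normalize the square of the Fourier transform of an even, non-negative bump function supported in $|t|\le1/2$. For $T\ge1$ define
\begin{align*}
u_1(\xi)&=\Big(\frac n{2\pi}\Big)^{d/2}\int_{\delta<|t|\le T}\hat k(t/T)G_\xi(t)^n\,dt,\\
I_n(T)&=\sup_{\xi\in L'}n^{d/2}\int_{\delta<|t|\le T}\frac{|\varphi_\xi(t)|^n}{|t|}\,dt.
\end{align*}

\begin{lemma}
\label{L:smoothing}
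Let $U=1+\sup_{L'}|u_1|$. For $n\ge1/\rho$, $T\ge1$ and non-empty Borel $K\subseteq L$,
\[
\Big|\nu_n(K)-\int_K(S_n+u_1)\,d\lambda\Big|\le\frac{C\,U\,b(K)}{nT}.
\]
\end{lemma}

\begin{proof}
Let $h=1/(nT)\le\rho$ and $k_h(y)=h^{-d}k(y/h)$. By Fourier inversion,
\[
u(\xi):=\Big(\frac{2\pi}n\Big)^{d/2}\E_\xi k_h(\bar X-\xi)=\Big(\frac n{2\pi}\Big)^{d/2}\int\hat k(t/T)G_\xi(t)^n\,dt.
\]
We have $|1-\hat k(t)|\le C|t|^2$, and $|G_\xi(t)|\le e^{-c|t|^2}$ for $|t|\le\delta$. Hence $|u-S_n-u_1|\le Ch$ and $0\le u\le CU$ on $L'$. It remains to compare $\nu_n(K)$ with $\int_Ku\,d\lambda$.

Let $Z\subseteq N(L,\rho)$ be Borel. By (\ref{E:identity}), $u(\xi)\ge\int_Zk_h(z-\xi)e^{-nD(z,\xi)}d\nu_n(z)$. When $|z-\xi|\le h$ the integrand is at least $ch^{-d}$. Integrating over $\xi\in N(Z,h)$ gives
\begin{equation}
\label{E:mass}
\nu_n(Z)\le CU\lambda(N(Z,h)).
\end{equation}
In particular $\nu_n(N(L,\rho))\le CU$, and for all integers $j\ge0$,
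\begin{equation}
\label{E:layer}
\nu_n\big(N(L,\rho)\cap N(\partial K,2^jh)\big)\le CUb(K)2^jh.
\end{equation}
Indeed, this follows from (\ref{E:mass}) and the definition of $b(K)$ if $(2^j+1)h\le1$, and from the bound on the total mass otherwise.

Since $k_h(y)\le Ch$ for $|y|\ge\rho$, (\ref{E:identity}) also gives
\[
\int_Ku\,d\lambda=\int_{N(L,\rho)}W\,d\nu_n+O(h),\qquad W(z)=\int_Kk_h(z-\xi)e^{-nD(z,\xi)}\,d\xi.
\]
By (\ref{E:D}), deleting the exponential changes $W$ by at most $Cnh^2\le Ch$. The indicator $1_K$ is constant on the open ball of radius $\dist(z,\partial K)$ about $z$. Therefore
\[
|W(z)-1_K(z)|\le Ch+C\big(1+\dist(z,\partial K)/h\big)^{-2}.
\]
Summing (\ref{E:layer}) over dyadic layers shows that the integral of the right-hand side over $N(L,\rho)$, with respect to $\nu_n$, is at most $CUb(K)h$.
\end{proof}

The function $u_1$ need not be small, but it oscillates.

\begin{lemma}
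\label{L:osc}
For $T\ge1$ and non-empty Borel $K\subseteq L$,
\[
\Big|\int_Ku_1\,d\lambda\Big|\le Cb(K)\big(n^{-1}I_n(T)+T^de^{-cn}\big).
\]
\end{lemma}

\begin{proof}
On $L'$, the first and second $\xi$-derivatives of $\varphi_\xi(t)$ are bounded uniformly in $t$. Moreover,
\[
\nabla_\xi\varphi_\xi(t)=\E_\xi\big[\Sigma_\xi^{-1}(X-\xi)(e^{it\cdot X}-\varphi_\xi(t))\big],
\]
so $|\nabla_\xi\varphi_\xi(t)|\le C_1\gamma_\xi(t)^{1/2}$ by the Cauchy--Schwarz inequality. Choose $0<\kappa\le1/4$ with $C_1\sqrt{2\kappa}\le\delta/4$. Let $\zeta$ be a smooth function of $\gamma_\xi(t)$, with values in $[0,1]$, which is $1$ when $\gamma_\xi(t)\le\kappa$ and $0$ when $\gamma_\xi(t)\ge2\kappa$. Then $(1-\zeta)|G|^n\le e^{-\kappa n/2}$.

Fix $t$ with $|t|>\delta$, and let $\partial$ be the $\xi$-derivative in the direction $t/|t|$. On the support of $\zeta$ we have $|\varphi|\ge1/2$, and
\[
q:=\partial G/G=\partial\varphi/\varphi-i|t|\quad\text{satisfies}\quad|q|\ge|t|/2,\quad|\partial q|\le C.
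\]
Thus $\zeta G^n=n^{-1}(\zeta/q)\,\partial(G^n)$, where $|\zeta/q|+|\partial(\zeta/q)|\le C/|t|$. For smooth $f$ supported in the interior of $L'$, integration by parts gives
\[
\Big|\int fG_\xi(t)^n\,d\xi\Big|\le\frac C{n|t|}\int(|f|+|\nabla f|)|\varphi_\xi(t)|^n\,d\xi+e^{-\kappa n/2}\int|f|\,d\xi.
\]
Integrating over $t$ and applying Fubini's theorem, we get
\[
\Big|\int fu_1\,d\lambda\Big|\le C\big(n^{-1}I_n(T)+T^de^{-cn}\big)\int(|f|+|\nabla f|)\,d\lambda.
\]
Let $f$ be a mollification of $1_K$ at scale $\eps$. Its gradient is $O(1/\eps)$ and is supported in $N(\partial K,\eps)$, so the last integral is at most $Cb(K)$. Now let $\eps\to0$.
\end{proof}

We apply these lemmas with
\[
T_n=\min_{1\le m\le n}(n/m)^s\tau_m(L^+).
\]
Note that $1\le T_n\le n^s$, and that $T_{n'}\le(n'/n)^sT_n$ for $n'\ge n$. For $|t|$ near $T_n$ the factor $|\varphi_\xi(t)|^n$ need not be small, so a pointwise bound alone does not control $I_n(T_n)$. We combine it with an induction on $n$.

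\begin{lemma}
\label{L:boot}
$I_n(T_n)\le C/T_n$ for all $n\ge4$.
\end{lemma}

\begin{proof}
Fix $\xi\in L'$ and omit it from the notation. For $|t|\ge1$, let $m$ be the largest integer in $[1,n]$ with $\gamma(t)\le1/m$. Then $\tau_m(L^+)\le|t|$, and either $m=n$ or $\gamma(t)>1/(2m)$. Hence $T_n\le|t|(1+2n\gamma(t))^s$. Applying this to $\lceil1/\delta\rceil t$ and using (\ref{E:gamma}), we get $T_n\le C|t|(1+n\gamma(t))^s$ for all $|t|\ge\delta$. Therefore
\begin{equation}
\label{E:pointwise}
|\varphi(t)|^{n/2}\le e^{-n\gamma(t)/4}\le C|t|/T_n\quad\text{for }|t|\ge\delta.
\end{equation}

Put $J_n(T)=n^{d/2}\int_{|t|\le T}|\varphi(t)|^ndt$, so that $J_n(\delta)\le C$. Let $n$ be even and $0<\eps\le1$. In $J_{2n}$, use (\ref{E:pointwise}) to bound one of the two factors $|\varphi|^n$ on $|t|>\delta$. Since $T_{2n}\le2^sT_n$, this and Lemma \ref{L:wiener} give
\[
J_{2n}(\eps T_{2n})\le C+C\eps J_n(2^s\eps T_n)\le C+C_2\eps J_n(\eps T_n),
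\]
with constants independent of $\eps$. Fix $\eps$ so that $C_2\eps\le1/2$. By induction, $J_p(\eps T_p)\le C$ for $p=2,4,8,\dots$. Another use of Lemma \ref{L:wiener} gives $J_p(4^sT_p)\le C$ for these $p$.

For general $n\ge4$, choose such a $p$ with $n/4<p\le n/2$. Then (\ref{E:pointwise}) gives
\[
n^{d/2}\int_{\delta<|t|\le T_n}\frac{|\varphi(t)|^n}{|t|}\,dt\le\frac C{T_n}J_p(4^sT_p)\le\frac C{T_n}.
\]
All the constants are uniform in $\xi\in L'$.
\end{proof}

With $T=T_n$ we now have $U\le1+T_nI_n(T_n)\le C$. Lemmas \ref{L:smoothing}, \ref{L:osc} and \ref{L:saddle} give
\[
\Delta_{n,s}(L)\le C\Big(\frac1{nT_n}+T_n^de^{-cn}+n^{-s-1}\Big)\le\frac C{nT_n},
\]
where the last step uses $T_n\le n^s$. This is the upper bound.

\subsection{Proof of the lower bound in Theorem \ref{T:main}}
\label{S:lower}

Given $\xi_0$ and $t$, write $\varphi_{\xi_0}(t)=|\varphi_{\xi_0}(t)|e^{i\alpha}$. Let $g(x)\in(-\pi,\pi]$ be congruent to $t\cdot x-\alpha$ modulo $2\pi$. Since $g^2\le5(1-\cos g)$,
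\begin{equation}
\label{E:residual}
\E_{\xi_0}g^2\le5(1-|\varphi_{\xi_0}(t)|)\le5\gamma_{\xi_0}(t).
\end{equation}
Define the phase function of the pair $(\xi_0,t)$ by
\[
\Phi(\xi)=t\cdot\xi-\alpha-\bar g(\xi),\qquad\bar g(\xi)=\E_\xi g(X).
\]
Differentiating under the integral and using the Cauchy--Schwarz inequality gives, on compact sets,
\begin{equation}
\label{E:derivs}
|\nabla^j\bar g(\xi)|\le C(j)(\E_\xi g^2)^{1/2}\quad\text{for every }j\ge0.
\end{equation}

\begin{lemma}
\label{L:slabs}
Let $n$ be large, and let $B\subseteq L$ be a closed ball of radius at least $2n^{-1/2}$ on which $\E_\xi g^2\le\eta/n$. Let $Z$ be the set of points in the concentric ball of half the radius at which $\cos n\Phi\le0$. Then $\nu_n(Z)\le C\eta\lambda(B)$.
\end{lemma}

\begin{proof}
Let $\xi\in B$. On the event $\bar X\in Z$, the variable
\[
Y=\sum_{j=1}^n\big(g(X_j)-\bar g(\xi)\big)-n\big(\bar g(\bar X)-\bar g(\xi)\big)
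\]
is congruent to $n\Phi(\bar X)$ modulo $2\pi$, so $|Y|\ge\pi/2$. The sum has second moment at most $\eta$. By (\ref{E:derivs}), the square of the other term is at most $C\eta n|\bar X-\xi|^2$ on this event, and the expectation of that bound is at most $C\eta$. Hence $P_\xi(\bar X\in Z)\le C\eta$ by Markov's inequality. Now apply (\ref{E:average}).
\end{proof}

Let $M$ be an integer to be chosen, and let $n\ge M$ be large. We may assume that $\tau_{Mn}(L^-)$ is finite. Choose $\xi_0\in L^-$ and $t$ with $|t|=\tau_{Mn}(L^-)$ and $\gamma_{\xi_0}(t)\le1/(Mn)$. Let $B\subseteq L$ be the ball of radius $r=1/\log n$ about $\xi_0$. By (\ref{E:local}) and (\ref{E:residual}),
\[
\E_\xi g^2\le C(Mn)^{-1+C_0/\log n}\le C/(Mn)\quad\text{on }B,
\]
with $C$ independent of $M$. By (\ref{E:derivs}), on $B$ we have $|\nabla\Phi|\le2|t|$, and the derivative of $\Phi$ in the direction of $t$ is at least $|t|/2$.

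Let $Q$ be a closed cube of side $\ell=r/\sqrt d$, centred at $\xi_0$, with one edge parallel to $t$. Put $K=\{\xi\in Q:\cos n\Phi(\xi)\le0\}$. Along each line through $Q$ parallel to $t$, the function $n\Phi$ increases by at least $n\ell/2$, which tends to infinity. Hence $\lambda(K)\ge c\ell^d$. Lemma \ref{L:slabs} gives $\nu_n(K)\le C\ell^d/M$. The measure subtracted in the definition of $R_{n,s}$ has density at least $c$ on $L$ for large $n$. So a sufficiently large fixed $M$ gives
\begin{equation}
\label{E:deficit}
-R_{n,s}(K)\ge c\ell^d.
\end{equation}

Let $q=\lceil\ell^{1-d}\rceil$, and split $K$ into the disjoint compact sets
\[
K_j=\{\xi\in K:2\pi qj\le n\Phi(\xi)\le2\pi q(j+1)\}.
\]
At most $Cn|t|\ell^d$ of these are non-empty, so by (\ref{E:deficit}) one of them has $-R_{n,s}(K_j)\ge c/(n|t|)$. Its boundary lies in the union of $\partial Q$ and $2q$ level sets of $\Phi$ in $Q$. By the derivative bounds, the points of $Q$ within $\eps$ of one such level set have volume at most $8\eps\ell^{d-1}$. Points outside $Q$ within $\eps$ of it lie in $N(\partial Q,\eps)$. Hence $b(K_j)\le C$, which proves the lower bound.

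Finally, $L$ contains a closed ball $K'$ of fixed radius disjoint from $Q$. One of $K'$ and $K'\cup K_j$ has remainder at least $|R_{n,s}(K_j)|/2$ in absolute value. This proves the last assertion of the theorem.

\subsection{Proof of Corollary \ref{C:rates}}
\label{S:proof_rates}

Part (a) is the upper bound with $s=0$. We next prove (e). If $w_n=O(\tau_n)$, then the monotonicity of $n^s/w_n$ gives $\max_{m\le n}m^s/\tau_m=O(n^s/w_n)$. If $w_n=o(\tau_n)$ and $n^s/w_n\to\infty$, the same maximum is $o(n^s/w_n)$. This proves sufficiency. Conversely, the lower bound gives $w_n=O(\tau_{Mn})$ or $w_n=o(\tau_{Mn})$, respectively. For large $n$ and $Mn\le n'<M(n+1)$ we have $w_{n'}\le(2M)^sw_n$ and $\tau_{n'}\ge\tau_{Mn}$. This proves necessity.

Part (b) is the case $w_n=1$, because by compactness $\tau_n(L)\to\infty$ if and only if $\gamma_L$ has no zero with $|t|\ge1$.

For (c) and (d) take $w_n=n^a$, with $a=s-1$ or $a=\sigma-1$. If $\gamma_L$ has a zero $t\ne0$, all the conditions fail. Otherwise $\tau_n\to\infty$, and we have two inequalities. A frequency $t$ attaining $\tau_n$ satisfies $|t|\gamma_L(t)^a\le\tau_n/n^a$. Any $t$ with $|t|\ge1$ satisfies $\tau_n/n^a\le2^a|t|\gamma_L(t)^a$ for $n=\lfloor1/\gamma_L(t)\rfloor$. It follows that
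\begin{equation}
\label{E:translate}
\inf_n\tau_n(L)/n^a>0\iff\inf_{|t|\ge1}|t|\gamma_L(t)^a>0.
\end{equation}
If $|t|\gamma_L(t)^a$ stays bounded along a sequence with $|t|\to\infty$, then $\lfloor1/\gamma_L(t)\rfloor\to\infty$ along it. So the same inequalities show that $\tau_n/n^a\to\infty$ if and only if $|t|\gamma_L(t)^a\to\infty$.

\subsection{Proof of Theorem \ref{T:smooth}}
\label{S:proof_smooth}

Suppose that the first conclusion fails for some $L$ and some permitted $\sigma'$. We use a gliding hump construction to find a smooth set whose remainder is not $O(n^{-\sigma})$.

\emph{Step 1: a sequence of phases.} By (\ref{E:translate}), there are $m_k\to\infty$, $\xi_k\in L$ and $t_k$ with $1\le|t_k|=o(m_k^{\sigma'-1})$ and $\gamma_{\xi_k}(t_k)\le1/m_k$. Passing to a subsequence, assume that $\xi_k\to\xi_*$ and that $t_k/|t_k|$ converges. Take orthonormal co-ordinates $(y,z)\in\R^{d-1}\times\R$ with origin $\xi_*$ and with the $z$-axis in the limiting direction. Let $g_k$ and $\Phi_k$ be the functions attached to $(\xi_k,t_k)$ in Section \ref{S:lower}.

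Put $\beta=(\sigma'-1)/(\sigma-1)$. There is a fixed closed ball $B\subseteq\Xi$ about $\xi_*$ on which $\E_\xi g_k^2\le Cm_k^{-\beta}$ for large $k$. If $\beta<1$, this follows from (\ref{E:local}) and (\ref{E:residual}). If $\beta=1$, then $\mu$ has bounded support, and it follows from (\ref{E:residual}) because the likelihood ratios are bounded.

Since $|t_k|^{1/(\sigma-1)}=o(m_k^\beta)$, we can choose integers $n_k\to\infty$ with $n_k=o(m_k^\beta)$ and $|t_k|=o(n_k^{\sigma-1})$. Put $h_k=1/(n_k|t_k|)$, and let $Z_k$ be the set in Lemma \ref{L:slabs} for $B$, $n_k$ and $\Phi_k$. By that lemma and (\ref{E:derivs}),
\begin{equation}
\label{E:limits}
n_k^\sigma h_k\to\infty,\qquad\nu_{n_k}(Z_k)\to0,\qquad\frac{\Phi_k-\Phi_k(\xi_*)}{|t_k|}\to z\ \text{ in }C^\infty(B).
\end{equation}

Choose $r$ so that the cylinder $\{|y|\le r,\ |z|\le r\}$ lies in the ball concentric with $B$ of half its radius. Fix a smooth set $K_0\subseteq\{z\le0\}$ which contains the lower half of this cylinder. For smooth $f:\R^{d-1}\to[0,r/2)$ supported in $|y|\le r/2$, the set
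\[
K(f)=K_0\cup\{(y,z):0<z\le f(y)\}
\]
is smooth. Call such an $f$ \emph{admissible} if it is constant on some open ball in $\{|y|<r/2\}$. When $d=1$, the functions of $y$ are just numbers, every $f$ is admissible, and the cut-off functions below are equal to $1$.

\emph{Step 2: one perturbation.} Let $f$ be admissible, $j\ge1$ and $\eps>0$. We claim that there are an admissible $\tilde f\ge f$ and an integer $n\ge j$ with
\[
\|\tilde f-f\|_{C^j}\le\eps,\qquad|R_{n,s}(K(\tilde f))|\ge jn^{-\sigma}.
\]
Let $f=z_0$ on the ball $V$. Take smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and compact support in $V$, such that $\chi_2\not\equiv0$ and $\chi_1=1$ on the support of $\chi_2$. Fix a small $a>0$.

By (\ref{E:limits}) and the implicit function theorem, for large $k$ the set $Z_k$ contains at least $ca/h_k$ disjoint slabs
\[
\{(y,z):y\in V,\ f_-(y)\le z\le f_+(y)\}\subseteq V\times(z_0,z_0+a).
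\]
Their faces are consecutive level sets on which $n_k\Phi_k$ is congruent to $\pi/2$ and to $3\pi/2$ modulo $2\pi$. They satisfy $f_+-f_-\ge h_k$, and each derivative of $f_\pm$ of positive order tends to zero, uniformly over the slabs. Since $\nu_{n_k}(Z_k)\to0$, one of the slabs has $\nu_{n_k}$-measure $o(h_k)$. For that slab put
\[
f'=f+\chi_1(f_--z_0),\qquad f''=f'+\chi_2(f_+-f_-).
\]
If $a$ is small and $k$ is large, both functions are admissible, at least $f$, and within $\eps$ of $f$ in $C^j$. The set $K(f'')\setminus K(f')$ lies in the slab and has volume at least $h_k\int\chi_2$. So for large $k$,
\[
R_{n_k,s}(K(f'))-R_{n_k,s}(K(f''))\ge c'h_k,
\]
where $c'>0$ does not depend on $k$. By (\ref{E:limits}), one of $f'$ and $f''$ satisfies the claim with $n=n_k$.

\emph{Step 3: the limit.} Start with $f_0=0$, and apply Step 2 repeatedly, with tolerances $\eps_j\le2^{-j}r/4$, to obtain functions $f_1\le f_2\le\cdots$ and integers $n(j)\ge j$. The sets
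\[
\{(y,z):|y|\le r,\ f_j(y)<z\le f_j(y)+\eta\}
\]
decrease to the empty set as $\eta\downarrow0$. So for some $\eta=\eta_j>0$, the total variation of $R_{n(j),s}$ on this set is at most $n(j)^{-\sigma}$. Choose the later tolerances to satisfy $\eps_l\le2^{-l}\eta_j$ for all $l>j$. Then $f_j$ converges in $C^\infty$ to a function $f$ with $f_j\le f\le f_j+\eta_j$ for all $j$. Hence
\[
|R_{n(j),s}(K(f))|\ge(j-1)\,n(j)^{-\sigma}
\]
for all $j$, which contradicts the hypothesis.

For the last assertion, suppose that (\ref{E:expansion}) holds for all $s$ and all smooth sets. The first assertion then applies with arbitrarily large $\sigma'$, which gives Condition \ref{C:sub}. Conversely, Condition \ref{C:sub} and Section \ref{S:prelim} give the condition in Corollary \ref{C:rates}(d) for every $\sigma>1$. So $\Delta_{n,s}(L)=O(n^{-s-1})$ for all $s$.

\subsection{Proof of Theorem \ref{T:cramer}}
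\label{S:proof_cramer}

Assume (a). By Section \ref{S:prelim}, $|\varphi_\xi(t)|\le e^{-c}$ for $\xi\in L'$ and $|t|\ge\delta$. Taking $T=e^{\eps n}$ with $\eps$ small makes $\sup_{L'}|u_1|$ exponentially small. Lemma \ref{L:smoothing}, whose constants do not involve $s$, gives
\begin{equation}
\label{E:expsmall}
\Big|\nu_n(K)-\int_KS_n\,d\lambda\Big|\le Cb(K)e^{-cn}.
\end{equation}
After increasing $C$, this holds for all $n\ge1$. Since $e^{-cn}\le(s+1)!\,(cn)^{-s-1}$, Lemma \ref{L:saddle} gives (b).

If (b) holds and $2C\eps<1$, then $\Delta_{n,\lfloor\eps n\rfloor}(L)\le(2C\eps)^{\eps n}$ for large $n$. This gives (c).

Assume (c). Fix $\xi$ and a closed cube $Q\subseteq\Xi$ centred at $\xi$, with edges parallel to the axes. By (c) and Lemma \ref{L:saddle}, the measure $\omega_n=\nu_n-S_n\lambda$ is $O(e^{-cn})$ on all boxes in $Q$, uniformly. Writing a smooth function $f$ in terms of integrals of its mixed partial derivatives, and applying Fubini's theorem, gives $|\int_Qf\,d\omega_n|\le C\|f\|_{C^d}e^{-cn}$. Also $P_\xi(\bar X\notin Q)\le Ce^{-cn}$ by Chernoff's bound. So (\ref{E:identity}) gives, for each fixed $t$,
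\begin{equation}
\label{E:fourier}
\varphi_\xi(t)^n=\Big(\frac n{2\pi}\Big)^{d/2}\int_Qe^{int\cdot z-nD(z,\xi)}S_n(z)\,dz+O(n^{3d/2}e^{-cn}).
\end{equation}
The implied constant depends on $t$, but $c$ does not.

The functions $D(z,\xi)$ and $G_z(v)$, for $|v|\le\delta$, extend holomorphically in $z$ to a fixed complex neighbourhood of $Q$, with bounded derivatives. As $|G_z(v)|\le1$ for real $z$, the modulus of the integrand in (\ref{E:fourier}) at $z=x+iy$ is at most
\[
Cn^{d/2}\exp\big(-nt\cdot y-nD(x,\xi)+C_3n|y|\big).
\]
If $|t|$ is large, some co-ordinate has $|t_j|\ge C_3+1$. Replace the interval of integration for $z_j$ by the other three sides of a rectangle of small fixed height, lying on the side where $t_jy_j>0$. On the side parallel to the real axis, the exponent is at most $-n$ times the height. On the other two sides $x\in\partial Q$, so $D(x,\xi)\ge c$. The integral is therefore $O(n^{d/2}e^{-cn})$, with $c$ independent of $t$. Taking $n$th roots in (\ref{E:fourier}) and letting $n\to\infty$ gives $|\varphi_\xi(t)|\le e^{-c}$ for all large $|t|$, which is (a).

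\subsection{Proof of Theorem \ref{T:borel}}
\label{S:proof_borel}

If Condition \ref{C:ac} fails, then by (\ref{E:identity}) there is one Lebesgue null set which carries every $\nu_n$. Its complement in $\Xi$ contains a compact set of positive volume, and this set has the stated property.

Suppose that the condition holds. For some $m$ we can write $\mu^{*m}=\alpha+\beta$, where $\alpha$ and $\beta$ are positive measures and $\alpha\ne0$ has a bounded density with compact support. A subscript $\xi$ on a part of $\mu^{*j}$ will denote multiplication by $e^{\theta(\xi)\cdot x-j\psi(\theta(\xi))}$, and a hat will denote the Fourier transform. Uniformly for $\xi\in L'$, the mass of $\beta_\xi$ is at most $1-c$, and $\int|\hat\alpha_\xi|^2dt\le C$ by Plancherel's theorem.

Write $n=mq+l$ with $0\le l<m$, and expand $\mu^{*n}=\mu^{*l}*(\alpha+\beta)^{*q}$. Let $\omega''$ be the sum of the terms with at most one factor $\alpha$, and let $\omega'$ be the rest. This splits $\nu_n$ into parts $\nu_n'$ and $\nu_n''$. The mass of $\omega''_\xi$ is at most $(q+1)(1-c)^{q-1}$, so the argument for (\ref{E:average}) gives $\nu''_n(L)\le Ce^{-cn}$.

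The Fourier transform of $\omega'_\xi$ is
\[
\hat\omega'_\xi=\varphi_\xi^l\big[(\hat\alpha_\xi+\hat\beta_\xi)^q-\hat\beta_\xi^q-q\hat\alpha_\xi\hat\beta_\xi^{q-1}\big].
\]
It differs from $\varphi_\xi^n$ by $O(e^{-cn})$. By Taylor's formula, its modulus is at most $q^2|\hat\alpha_\xi|^2\max(|\varphi_\xi|^m,|\hat\beta_\xi|)^{q-2}$ for $q\ge2$. It is therefore integrable, and by Cram\'er's condition its integral over $|t|>\delta$ is $O(e^{-cn})$. Thus $\omega'$ has a continuous density. By Fourier inversion, the density of $\nu'_n$ at $\xi\in L$ is
\[
\Big(\frac n{2\pi}\Big)^{d/2}\int e^{-int\cdot\xi}\hat\omega'_\xi(t)\,dt=S_n(\xi)+O(e^{-cn}).
\]
So (\ref{E:expsmall}) holds for all Borel $K\subseteq L$ without the factor $b(K)$, and Lemma \ref{L:saddle} completes the proof as before.

\subsection{Proof of Theorem \ref{T:logistic}}
\label{S:proof_logistic}

Put $\bar X=n^{-1}\sum_jy_ja_j$ and $\xi=\nabla\psi_n(\theta)$. The likelihood is $\exp(n[\theta\cdot\bar X-\psi_n(\theta)])$. Let $\Omega$ be a closed ball containing $N(K,1)$.

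Since the covariates are bounded, $\psi_n$ is holomorphic and bounded on a fixed complex neighbourhood of $\Omega$, uniformly in $n$ and the design. Cram\'er's condition implies that $\E[a_1a_1^T]$ is non-singular. By Hoeffding's inequality, outside an event of probability $Ce^{-cn}$ we have $n^{-1}\sum_ja_ja_j^T\ge cI$, and hence $\nabla^2\psi_n\ge cI$ on $\Omega$. Then $\nabla\psi_n$ is bi-Lipschitz on $\Omega$ with uniform constants. So $K_n=\nabla\psi_n(K)$ has $b(K_n)\le C$, and $N(K_n,2\rho)\subseteq\nabla\psi_n(\Omega)$ for a fixed $\rho>0$.

The identity (\ref{E:identity}) holds with $D$ the Bregman divergence of $\psi_n$, and (\ref{E:D}) holds uniformly. The proofs of Lemmas \ref{L:saddle} and \ref{L:smoothing} use only these facts, provided that $G_\xi(t)^n$ is read as $\E_\xi e^{int\cdot(\bar X-\xi)}$. Both lemmas therefore apply to $K_n$, with $\delta$ and the constants independent of $n$ and the design.

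It remains to bound $u_1$. If $p_j$ is the probability that $y_j=1$, then for $\theta\in\Omega$,
\[
|\E_\xi e^{int\cdot\bar X}|^2=\prod_{j=1}^n\big(1-2p_j(1-p_j)(1-\cos t\cdot a_j)\big)\le e^{-cn\Gamma_n(t)},
\]
where $\Gamma_n(t)=n^{-1}\sum_j(1-\cos t\cdot a_j)$. By Cram\'er's condition, there is $\eta>0$ with $\E\Gamma_n(t)\ge3\eta$ for $|t|\ge\delta$. The functions $\Gamma_n$ are uniformly Lipschitz. Apply Hoeffding's inequality at the $O(T^d)$ points of a net of small fixed mesh in $\{\delta\le|t|\le T\}$. This shows that $\Gamma_n\ge\eta$ on the whole of that set, outside an event of probability $CT^de^{-n\eta^2/2}$.

For $T=e^{\eps n}$ with $\eps$ small, both this probability and $\sup|u_1|$ are exponentially small. So (\ref{E:expsmall}) holds for $K_n$. Lemma \ref{L:saddle} and the substitution $\xi=\nabla\psi_n(\theta)$ finish the proof.

\section{The saddlepoint integral and Wiener's inequality}
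\label{S:tools}

The two lemmas in this appendix are versions of known results, proved here in the forms that we need. The first is the saddlepoint expansion \cite{Daniels}, with the factorial bounds of analytic stationary phase \cite{Sjostrand}.

For small complex $t$ and $\theta=\theta(\xi)$, write
\[
\log G_\xi(t)=\psi(\theta+it)-\psi(\theta)-it\cdot\xi=-\tfrac12t^T\Sigma_\xi t+r_\xi(t).
\]
Define polynomials $p_k(v)$, which depend on $\xi$, and functions $F_j$ by
\begin{equation}
\label{E:Fj}
H(z,v)=\exp\big(r_\xi(zv)/z^2\big)=\sum_{k\ge0}p_k(v)z^k,\qquad F_j(\xi)=\E\,p_{2j}(V),
\end{equation}
where $V$ is normal with mean zero and covariance $\Sigma_\xi^{-1}$. The function $e^{-v^T\Sigma_\xi v/2}p_k(v)$ is the Fourier transform of the coefficient of $n^{-k/2}$ in the Edgeworth series. So $F_j$ is the value at the origin of the Edgeworth polynomial of order $n^{-j}$, as in \cite{Dowty}. For example, when $d=1$, $F_1=\kappa_4/(8\kappa_2^2)-5\kappa_3^2/(24\kappa_2^3)$ in terms of the cumulants $\kappa_r$.

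\begin{lemma}
\label{L:saddle}
For every compact $L'\subseteq\Xi$ there are $0<\delta\le1$ and $c,C>0$ such that, for $\xi\in L'$, we have $|G_\xi(t)|\le e^{-c|t|^2}$ when $|t|\le\delta$, and
\[
\Big|S_n(\xi)-(\det\Sigma_\xi)^{-1/2}\sum_{j=0}^sF_j(\xi)n^{-j}\Big|\le\frac{C^{s+1}(s+1)!}{n^{s+1}}
\]
for all $n\ge1$ and $s\ge0$.
\end{lemma}

\begin{proof}
Put $q(v)=v^T\Sigma_\xi v$. Choose $C_4$ and then $\delta$, uniformly in $\xi$, so that $r_\xi$ is holomorphic with $|r_\xi(t)|\le C_4|t|^3$ for complex $|t|\le2\delta$, and so that $2C_4\delta|v|^2\le q(v)/4$ for real $v$. The bound on $G_\xi$ follows.

For real $v\ne0$ and $|z|\le2\delta/|v|$ we have $|H(z,v)|\le e^{q(v)/4}$. With $x=|v|/(\delta\sqrt n)$, Cauchy's estimate gives $|p_k(v)|n^{-k/2}\le(x/2)^ke^{q(v)/4}$. Sum this over $k\ge2s+2$ if $x\le1$, and over $k<2s+2$ if $x>1$. In both cases,
\[
\Big|1_{\{x\le1\}}H(n^{-1/2},v)-\sum_{k<2s+2}p_k(v)n^{-k/2}\Big|\le2x^{2s+2}e^{q(v)/4}.
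\]
Multiply by $(2\pi)^{-d/2}e^{-q(v)/2}$ and integrate over $\R^d$. The first term gives $S_n(\xi)$, by the substitution $v=\sqrt n\,t$. The terms with odd $k$ vanish, since $p_k(-v)=(-1)^kp_k(v)$, and those with even $k$ give the stated sum. Finally, $\int|v|^{2s+2}e^{-q(v)/4}dv\le C^{s+1}(s+1)!$.
\end{proof}

The second lemma is Wiener's doubling inequality for non-negative, positive definite functions. See \cite{GT} for its history and for estimates of the best constant.

\begin{lemma}
\label{L:wiener}
If $\varphi$ is a characteristic function on $\R^d$, $n$ is even, $T>0$ and $\Lambda\ge1$, then
\[
\int_{|t|\le\Lambda T}|\varphi(t)|^n\,dt\le C\Lambda^d\int_{|t|\le T}|\varphi(t)|^n\,dt,
\]
where $C$ depends only on $d$.
\end{lemma}

\begin{proof}
The function $f=|\varphi|^n$ is the characteristic function of some random vector $Y$. Let $B$ be the ball of radius $T/2$ about the origin, and let $w=1_B*1_B/\lambda(B)$. Then $0\le w\le1$, $w$ vanishes for $|t|>T$, $w\ge2^{-d}$ on $B$, and $\hat w\ge0$. For every $t_0$,
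\[
2^{-d}\int_{t_0+B}f\le\int f(t)w(t-t_0)\,dt=\E[e^{it_0\cdot Y}\hat w(Y)]\le\E\,\hat w(Y)=\int fw\le\int_{|t|\le T}f.
\]
The ball of radius $\Lambda T$ is covered by $C\Lambda^d$ translates of $B$.
\end{proof}

\end{document}
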